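# Kinetics-independent perfect adaptation on limit cycles of biochemical reaction networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At a steady state, the perfect adaptation properties of a reaction network that hold for all rate laws are described by buffering structures, subnetworks whose influence index is zero. We solve the corresponding problem for sustained oscillations. We consider deterministic networks with smooth positive rate laws that can be varied independently. We work near a nondegenerate periodic orbit whose set of oscillating species is unchanged by small perturbations, which is the generic case.

For a disturbance of one rate constant or of the conserved quantities, we determine exactly when the period, a mean flux, or the waveform, peak, trough or mean of a concentration adapts on an open set of rate laws. The answer is given by those buffering structures out of which no oscillating reaction leads. We also treat disturbances that rescale many rates at once, as temperature does. If such a disturbance rescales even one oscillating reaction of the pacemaker, no network structure can keep the period exactly constant independently of the kinetics. Finally, for generic kinetics, the rate law of a single oscillating reaction tunes the period, mean concentrations and mean fluxes downstream of it independently, subject only to conservation laws and flux balance.

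## I. Introduction

### A. Context and motivation

Cells hold many quantities at fixed values while their surroundings change. When they do so exactly and without tuning of parameters, one speaks of robust perfect adaptation (RPA). Rate laws inside a cell are poorly known, so the most useful form of RPA is the one that holds whatever they are.

At steady state this kinetics-independent RPA is well understood. Okada and Mochizuki showed that a buffering structure confines the effect of any perturbation applied inside it [2,3]. Hirono, Gupta and Khammash [1] showed that every kinetics-independent RPA property arises in this way. They also constructed the responsible integrators and introduced robust relations among several outputs, which they call manifold RPA. Related descriptions of steady-state influence appear in Refs. [4,5] and, through layered mixed matrices, in Ref. [6].

Many networks never reach a steady state. Circadian clocks, the cell cycle and glycolysis oscillate, and integral controllers can oscillate when their gain is high. Ref. [1] leaves oscillatory states as an open direction, and it proposes that robust adaptation has a topological description in every class of dynamical systems.

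Oscillators also have an output with no steady-state counterpart, the period. Its insensitivity to temperature is a defining property of circadian clocks. Ruoff showed that it can be obtained by balancing activation energies [7], and several mechanisms have been proposed to avoid such tuning [8–10]. Infinitesimal homeostasis of the period and of time averages has also been studied [11–13]. These works concern particular rate laws or special parameter values. To our knowledge, no criterion has been available for when the network alone guarantees adaptation on a limit cycle.

The steady-state method does not carry over, because it treats the derivatives of the rate laws as free parameters. On a limit cycle, a rate law of one variable cannot be changed without moving the orbit. The orbit also samples that rate law at least twice per period, and the contributions may cancel. Genericity results for periodic orbits of coupled cell networks [14–16] let each node obey an arbitrary function of all its inputs, which stoichiometry does not allow.

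### B. Main results and structure of the paper

Our setting is a nondegenerate periodic orbit with a locally constant set of oscillating species. An output exhibits RPA if it is unaffected by the disturbance on an open set of smooth rate laws. Conservation laws are allowed. A reaction is called oscillating if one of its reactants oscillates. We show that the oscillating species have a unique most upstream strongly connected component, the *pacemaker*. There are three main results.

1. **Temperature compensation is not structural (Theorem 1).** Suppose that a disturbance multiplies the rates by arbitrary Arrhenius factors. The mean or an extreme value of an oscillating concentration adapts only if the disturbance merely rescales time for all oscillating species upstream. The period adapts only if the disturbance does not act on the pacemaker at all.

2. **A topological characterization (Theorems 2 and 3).** Call a buffering structure *sealed* if its oscillating reactions change no species outside it. Sealed buffering structures localize perturbations on a limit cycle. Conversely, for a disturbance of one rate constant or of the conserved quantities, they account for all RPA of the period, waveforms, extreme values, mean concentrations and mean fluxes. This establishes the principle of Ref. [1] for these outputs.

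3. **No hidden robust relations (Theorem 4).** At steady state, deforming one rate law moves the outputs along a curve. On a generic limit cycle, deforming the rate law of one oscillating reaction moves the period, mean concentrations and mean fluxes in every direction that localization, conservation and flux balance allow.

The proofs regard the sensitivity of an output to a rate law as a measure on the space of reactant concentrations. If the output adapts robustly, the disturbance cannot move the support or the singularities of this measure. These features record the turning points of the oscillation, and a fixed turning point turns out to fix the whole upstream system up to a change of time scale.

Section II gives the definitions, and Sec. III describes the response of a limit cycle. Sections IV, V and VI prove the three results in the order above. Section VII contains examples, and Sec. VIII concludes.

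## II. Oscillating reaction systems and robust perfect adaptation

### A. Chemical reaction systems

Let $\Gamma=(V,E)$ be a reaction network with species $i,j,l,m\in V$ and reactions $A,B,C\in E$. Its stoichiometric matrix $S$ has columns $\zeta_A$, and the concentrations obey

$$\dot x=Sr(x)=\sum_A\zeta_A\,r_A(x).\tag{1}$$

We write $i\vdash A$ if $i$ is a reactant of $A$. Consumed species, catalysts and inhibitors all count as reactants. We say that $A$ *changes* $i$ if $S_{iA}\ne0$. For $N\subset V$, let $\mathrm{Out}(N)$ be the set of reactions with a reactant in $N$, and let $\mathbb R^N$ be the space of vectors supported in $N$. Put $\mathcal S=\operatorname{im}S$. A *cycle* is a vector $c\in\ker S$, and it *passes through* $A$ if $c_A\neq0$.

Fix a compact box in the positive orthant. A *kinetics* assigns to each $A$ a smooth positive function $r_A$ of its reactants on this box. A *system* is a pair $\omega=(r,\ell)$, where $\ell\in\mathbb R^V/\mathcal S$ specifies the conserved quantities. We use the $C^\infty$ topology on kinetics. The *polynomial systems*, in which every $r_A$ is a polynomial, are dense.

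Let $x(t)$ be a nonconstant periodic solution in the interior of the box and in the class $\ell$, with minimal period $T$. Put $M(t)=S\nabla r(x(t))$, and let $\Phi(t,s)$ be the transition matrix of $\dot y=M(t)y$. The orbit is *nondegenerate* if $1$ is an algebraically simple eigenvalue of $\Phi(T,0)$ on $\mathcal S$. Every hyperbolic limit cycle is nondegenerate. By the implicit function theorem, a nondegenerate orbit continues smoothly to nearby systems.

**Definition 1.** A *regime* is a nonempty open set $\Omega$ of systems, with a nondegenerate periodic orbit depending continuously on $\omega$, such that the set $O$ of species with nonconstant concentration is the same throughout $\Omega$.

The last condition is generic. A small perturbation can only enlarge $O$, so $O$ is locally constant on an open dense set. Strict monotonicity of the rate laws is an open condition, and it may be imposed on $\Omega$ if desired.

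Throughout the paper we fix a regime. Species in $O$ and reactions in $E_o=\mathrm{Out}(O)$ are *oscillating*. The other species and reactions, $V_s$ and $E_s$, are *steady*.

### B. Robust perfect adaptation

Write $\langle\cdot\rangle$ for the average over one period. Our outputs are:

- the period $T$;
- the mean fluxes $J_A=\langle r_A(x)\rangle$, which satisfy $SJ=0$;
- the mean $\langle x_i\rangle$, peak $\max x_i$ and trough $\min x_i$ of each concentration;
- the waveform $x_i(\cdot)$, up to a time shift.

We collect the period and the averages in $\mathbf F=(T,\langle x\rangle,J)$.

A *disturbance* is a pair $(\alpha,u)\in\mathbb R^E\times\mathbb R^V$. It acts on systems by

$$\omega_\varepsilon=\big((e^{\varepsilon\alpha_A}r_A)_{A\in E},\ \ell+\varepsilon u\big),\tag{2}$$

and $\delta$ denotes the derivative at $\varepsilon=0$. For a change of temperature, the $\alpha_A$ are activation energies. A disturbance is *elementary* if it rescales a single rate $r_B$ with $u=0$, or if $\alpha=0$.

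**Definition 2.** An output *exhibits RPA* with respect to a disturbance if there is a nonempty open set $\mathcal W\subset\Omega$ such that, for every $\omega\in\mathcal W$, its value at $\omega_\varepsilon$ is independent of $\varepsilon$ near $0$.

This is a weak form of kinetics-independence, so the necessary conditions below also apply to the stronger forms. If a component $F$ of $\mathbf F$ does not exhibit RPA, then $\delta F\ne0$ on an open dense subset of $\Omega$.

## III. Response of a limit cycle

### A. Response measures

Let $D_CF[\varphi]$ be the derivative of $F$ under the deformation $r_C\mapsto r_C+\sigma\varphi$, where $\varphi$ is a smooth function of the reactants of $C$. A *turning value* is a number $\chi=x_m(t_0)$ with $\dot x_m(t_0)=0\ne\ddot x_m(t_0)$. Both $t_0$ and $\chi$ continue smoothly to nearby systems. The following lemma records the standard sensitivity formulas (see, e.g., Ref. [17]) in the form we need.

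**Lemma 1.** Let $F$ be a component of $\mathbf F$ or a turning value. There is a $T$-periodic function $w$ such that

$$D_CF[\varphi]=\int_0^Tw(t)\,\varphi(x(t))\,dt .\tag{3}$$

For a component of $\mathbf F$, the function $w$ is smooth, and it is analytic if the system is polynomial. For $\chi=x_m(t_0)$, it is smooth except at $t_0$, near which

$$w(t)=\text{smooth}+1_{t<t_0}\,\big(\Phi(t_0,t)\zeta_C\big)_m .\tag{4}$$

*Proof.* Add to Eq. (1) a vector field $\sigma h(x)$ with values in $\mathcal S$, and keep $x(0)$ on a hyperplane transverse to the orbit. The variations $y(t)$ of the orbit and $T'$ of the period satisfy $\dot y=My+h(x(t))$ and

$$(1-\Phi(T,0))\,y(0)-T'\dot x(0)=\int_0^T\Phi(T,s)h(x(s))\,ds .$$

By nondegeneracy, the left side is an invertible linear function of $(y(0),T')$. Hence, for $0\le t\le T$,

$$y(t)=\int_0^T\big(K(t,s)+1_{s<t}\Phi(t,s)\big)h(x(s))\,ds,\tag{5}$$

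where $K$ is smooth, and analytic for a polynomial system.

The variation of $\chi$ is $y_m(t_0)$. The variation of the average of a fixed function follows from $T'$ and an integration of Eq. (5) over $t$. This gives kernels with the stated regularity on $(0,T)$. Since $h(x(s))$ is an arbitrary smooth periodic $\mathcal S$-valued function, each kernel is unique. It therefore does not depend on the choice of the time origin, and it has no singularity there. Now take $h=\zeta_C\varphi$. For $F=J_C$, the explicit dependence on $r_C$ adds $1/T$ to $w$. ∎

We write $\mu_C^F$ for the signed measure $\varphi\mapsto D_CF[\varphi]$ and call it a *response measure*. It is carried by the curve that the reactants of $C$ trace out.

We use two kinds of deformation. The first is a **spike**. Let $l\vdash C$ be oscillating, and suppose that $x_l$ takes the value $x_l(t_0)$ only finitely often per period. Choose an affine function $a$ of the reactants and a bump function $\beta$ equal to $1$ near $0$, and put

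$$\varphi_\eta(x)=a(x)\,\beta\big((x_l-x_l(t_0))/\eta\big).$$

At $x(t_0)$ this function has the value and gradient of $a$, while $\int_0^T|\varphi_\eta(x(t))|\,dt\to0$ as $\eta\to0$. By Eq. (5),

$$y\to0\ \text{ uniformly on bounded intervals},\qquad \dot y(t_0)\to\zeta_C\,a(x(t_0)).\tag{6}$$

The second kind deforms several rate laws at once, with a known effect on $\mathbf F$:

| | Deformation | Variation $y$ | Variation of $(T,\langle x\rangle,J)$ |
|---|---|---|---|
| (D1) | $\varphi_C=-\xi\cdot\nabla r_C$ for all $C$, with $\xi\in\mathcal S$ | $\xi$ | $(0,\xi,0)$ |
| (D2) | $\varphi_C=c_C$ for all $C$, with $c$ a cycle | $0$ | $(0,0,c)$ |
| (D3) | $\varphi_C=r_C-J_C$ for $C\in E_o$ | $t\dot x$ | $(-T,0,0)$ |

Each row is checked by substitution into the variational equation. The last one uses

$$\dot x=\sum_{A\in E_o}\zeta_A\,(r_A(x)-J_A).\tag{7}$$

### B. The steady subnetwork and the pacemaker

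For $l,m\in O$, draw an arrow $l\to m$ if a reaction with reactant $l$ changes $m$. The words upstream and downstream refer to this graph. Let $U(m)$ be the set of oscillating species from which $m$ can be reached. It contains $m$, because every oscillating species is consumed by some reaction. Let $S_s$ be the stoichiometric matrix of the steady subnetwork $\Gamma_s=(V_s,E_s)$, let $\bar x$ be the vector of steady concentrations, and let $R=(\partial_jr_A(\bar x))_{A\in E_s,\,j\in V_s}$.

**Lemma 2.**

(a) No oscillating reaction changes a steady species.

(b) If $N\subset O$ is closed downstream, then $\mathcal S\cap\mathbb R^N=\operatorname{span}\{\zeta_A:A\in\mathrm{Out}(N)\}$.

(c) The matrix $S_sR$ is invertible on $\operatorname{im}S_s$.

(d) Exactly one strongly connected component $\Pi$ of $O$ receives no arrow from another component.

We call $\Pi$ the *pacemaker*. It is contained in every $U(m)$. Part (a) is the analogue for reaction networks of the full oscillation property of Refs. [14–16].

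*Proof.* (a) Let $l\vdash C$ be oscillating, and place a spike at a regular value of $x_l$. A steady species $i$ remains steady in $\Omega$, so $\dot y_i=0$. Equation (6) gives $S_{iC}=0$.

(b) Put $\mathcal N=\mathcal S\cap\mathbb R^N$, and let $\mathcal Z$ be the span on the right. By (a), $\mathcal Z\subset\mathcal N$. Since $M(t)\mathcal N\subset\mathcal Z$, both spaces are invariant, and $\Phi$ is the identity on $\mathcal N/\mathcal Z$. The periodic solution $\dot x$ already produces the multiplier $1$ on $\mathcal Z$ if $N=O$, by Eq. (7), and on $\mathcal S/\mathcal N$ if $N\ne O$. This multiplier is simple, so $\mathcal N=\mathcal Z$.

(c) On $\mathcal S/(\mathcal S\cap\mathbb R^O)\cong\operatorname{im}S_s$, the monodromy is $\exp(TS_sR)$. It cannot have the eigenvalue $1$, because $\dot x\in\mathcal S\cap\mathbb R^O$.

(d) At least one such component exists. Suppose that $\Pi_1$ and $\Pi_2$ are two of them. No oscillating reaction changes species of both, since its oscillating reactants would lie in both. By (b), the projection of $\mathcal S\cap\mathbb R^O$ to $\mathbb R^{\Pi_1\cup\Pi_2}$ is therefore the direct sum of its projections to $\mathbb R^{\Pi_1}$ and $\mathbb R^{\Pi_2}$. The variational equation descends to this space. There it has two independent periodic solutions, $(\dot x_{\Pi_1},0)$ and $(0,\dot x_{\Pi_2})$, contradicting nondegeneracy. ∎

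By (a) and (c), $\bar x$ is a nondegenerate steady state of $\Gamma_s$. Locally it depends only on the steady rate laws and on $\ell$. The same holds for the constant supply $g=\sum_{A\in E_s}\zeta_Ar_A(\bar x)$.

Call $l,m\in O$ *parallel* if $S_{lA}=\nu S_{mA}$ for some $\nu\neq0$ and all $A\in E_o$. The linear form $x_l-\nu x_m$ then vanishes on $\mathcal S\cap\mathbb R^O$. Its value is thus constant in time and is determined by $\bar x$ and $\ell$.

Every $U(m)$ contains a species that is not parallel to $m$. Otherwise $x_m$ would solve a scalar autonomous equation and could not oscillate.

### C. Generic turning points

**Lemma 3.** There is an open dense set $\Omega^*\subset\Omega$ on which every $x_m$, $m\in O$, has only nondegenerate critical points, and nonparallel oscillating species have no common critical time.

Moreover, let $\omega\in\Omega^*$ and let $t_0$ be a critical time of $x_m$. For $A\in E_o$ and $i\vdash A$, put $\rho_A=r_A(x(t_0))$ and $\rho_{Ai}=\partial_ir_A(x(t_0))$. When only the oscillating rate laws vary, over an arbitrarily small neighborhood, these numbers cover a neighborhood in the hyperplane

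$$\Lambda_m:=\sum_{A\in E_o}S_{mA}\rho_A+g_m=0 .\tag{8}$$

*Proof.* Openness is clear. For density, start from a polynomial system. Its orbit is analytic, so a spike can be placed at any time. By Eq. (6) and Lemma 2(b), the variations of $\dot x(t)$ produced by spikes span $\mathcal S\cap\mathbb R^O$. By compactness, finitely many spikes suffice for all $t$ in a closed interval longer than the period.

In the resulting finite-dimensional family, $\dot x_m$ is a submersion to $\mathbb R$. For nonparallel $l$ and $m$, the pair $(\dot x_l,\dot x_m)$ is a submersion to $\mathbb R^2$. By parametric transversality, zero is a regular value of each of these maps, as a function of $t$, for almost every small parameter. This proves the first assertion.

For the second, take a tangent vector $(a_A,a_{Ai})$ to the hyperplane. Add to each oscillating $r_A$ a spike at $t_0$ with value $a_A$ and gradient $(a_{Ai})$. Then $y\to0$ and $\dot y_m(t_0)\to\sum_AS_{mA}a_A=0$. The variation $-\dot y_m(t_0)/\ddot x_m(t_0)$ of $t_0$ tends to zero, and so does that of $x(t_0)$. Hence the variation of $(\rho_A,\rho_{Ai})$ tends to $(a_A,a_{Ai})$. The derivative of the map to the hyperplane has dense image and is therefore onto. ∎

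## IV. Rigidity of turning points and temperature compensation

### A. Clock changes

Let $U\subset O$ be nonempty and closed upstream. Let $E_U$ be the set of oscillating reactions that change a species of $U$. Their oscillating reactants lie in $U$, so $x_U$ obeys a closed equation with constant inputs. The subscript $s$ denotes the steady coordinates of a vector.

**Definition 3.** A disturbance is a *clock change of rate $\kappa$ on $U$* at $\omega$ if

- (C1) $\alpha_A=\kappa$ for all $A\in E_U$;
- (C2) $\delta\bar x_j=0$ for every steady reactant $j$ of a reaction in $E_U$;
- (C3) $\delta g_U=\kappa g_U$;
- (C4) some $\xi\in u+\mathcal S$ has $\xi_s=\delta\bar x$ and $\xi_U=0$.

Condition (C4) says that the conserved quantities of the subsystem $U$ do not change. A clock change on $U$ restricts to one on every nonempty subset that is closed upstream.

**Lemma 4.** A clock change of rate $\kappa$ on $U$ has $\delta T=-\kappa T$ and, for a suitable choice of phase, $\delta x_U=\kappa t\dot x_U$. If the conditions hold along the path (2), then $x_U$ becomes $x_U(e^{\kappa\varepsilon}t)$ up to a time shift.

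*Proof.* Put $y=\delta x$. Conditions (C1)–(C3) give $\dot y_U=M_{UU}y_U+\kappa\dot x_U$, so $\hat y=y_U-\kappa t\dot x_U$ solves the homogeneous equation. By (C4), $y-\xi\in\mathcal S\cap\mathbb R^O$. Hence $\hat y$ lies in the projection of $\mathcal S\cap\mathbb R^O$ to $\mathbb R^U$. On this quotient the multiplier $1$ is simple, with eigenvector $\dot x_U(0)$. Periodicity gives

$$\hat y(T)-\hat y(0)=-(\delta T+\kappa T)\,\dot x_U(0).$$

Simplicity forces $\delta T=-\kappa T$ and makes $\hat y$ a multiple of $\dot x_U$, which is a phase shift. Integration in $\varepsilon$ gives the last assertion. ∎

The proof uses only the equation for $x_U$. With $\kappa=0$, it therefore applies to every smooth path in $\Omega$ that fixes the rate laws in $E_U$ and satisfies (C2)–(C4), where $u$ is the velocity of $\ell$.

### B. A fixed turning value forces a clock change

Suppose that $\delta F=0$ on an open set. The disturbance carries a deformation $\varphi$ of $r_C$ to $e^{\varepsilon\alpha_C}\varphi$. Differentiating $F(\omega_\varepsilon)=F(\omega)$ with respect to $r_C$ therefore gives

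$$\mu_C^F(\omega_\varepsilon)=e^{-\varepsilon\alpha_C}\,\mu_C^F(\omega).\tag{9}$$

To use this identity, we need a feature of the measure that other passages of the orbit through the same concentration cannot cancel.

Consider a measure on $\mathbb R$ whose density has, on each side of a point $z_0$, an asymptotic expansion in the powers $|z-z_0|^{k/2}$, $k\ge-1$. Its *jump at $z_0$* is the integer-power part of the right expansion minus that of the left. This formal power series in $z-z_0$ is determined by the measure and is linear in it.

**Lemma 5.** Let $f$ be a smooth periodic function with nondegenerate critical points. If $w$ is smooth and periodic, the image of $w\,dt$ under $f$ has zero jump everywhere.

Suppose instead that $w$ is smooth except at $t_0$, near which it equals a smooth function plus $1_{t<t_0}k(t)$, with $k$ smooth. Assume $\dot f(t_0)\ne0$ and

$$k(t)=P\,(t_0-t)^d/d!+O(|t-t_0|^{d+1}),\qquad P\ne0.$$

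Then the jump is nonzero exactly at $z_0=f(t_0)$, and its leading term is

$$\pm\frac{P\,(z-z_0)^d}{d!\,|\dot f(t_0)|^{d+1}}.$$

*Proof.* Use a partition of unity. Near a regular point of $f$, a smooth form contributes a smooth density. Near a critical point, choose a coordinate $s$ with $f=z_1\pm s^2$. A smooth form $a(s)\,ds$ contributes $(a(s)+a(-s))/(2s)$ on one side of $z_1$, where $s=|z-z_1|^{1/2}$. This expression contains only odd powers of $s$, so it has no jump. The remaining term contributes $k/|\dot f|$ on one side of $f(t_0)$ and zero on the other. ∎

**Proposition 6.** Suppose that a turning value $\chi=x_m(t_0)$ satisfies $\delta\chi=0$ on a nonempty open set $\mathcal W\subset\Omega^*$. Then the disturbance is a clock change on $U=U(m)$ throughout a nonempty open subset of $\mathcal W$.

*Proof.* Let $\xi=\delta(x(t_0))$, including the motion of $t_0$. Then $\xi\in u+\mathcal S$, $\xi_s=\delta\bar x$ and $\xi_m=0$.

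*Step 1: the jumps.* For $C\in E_U$, let $d=d(C)$ be the least length of a chain $C=C_0,\dots,C_d$ in which $C_{k-1}$ changes a reactant $i_k$ of $C_k$, and $C_d$ changes $m$. In the Peano–Baker series for $(\Phi(t_0,t)\zeta_C)_m$, the terms of order below $d$ vanish. Thus this function equals $P_C(t_0-t)^d/d!+O(|t-t_0|^{d+1})$, where

$$P_C=\sum_{\text{shortest chains}}S_{mC_d}\,\rho_{C_di_d}\,S_{i_dC_{d-1}}\cdots\rho_{C_1i_1}\,S_{i_1C_0}.$$

In a shortest chain $d(C_k)=d-k$, so each monomial determines its chain. Hence $P_C$ is a nonzero polynomial in the $\rho_{Ai}$. By Lemma 3, we may shrink $\mathcal W$ so that no $P_C$ vanishes.

Let $l\in U$ be nonparallel to $m$, and take any $C\in E_U$ with $l\vdash C$. Such a reaction exists because $l$ is consumed. Since $\dot x_l(t_0)\ne0$, Lemma 5 applies to the $x_l$-marginal of $\mu_C^\chi$. By Eq. (9), the position of its jump is fixed, and the size of the jump scales as $e^{-\varepsilon\alpha_C}$. Therefore

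$$\xi_l=0,\qquad \alpha_C+\delta\ln|P_C|=(d(C)+1)\,\delta\ln|\dot x_l(t_0)|.\tag{10}$$

*Step 2: the equation of $m$.* For every $l\in U$, Eq. (1) gives

$$\delta\big(\dot x_l(t_0)\big)=\sum_{A\in E_o}S_{lA}\Big(\alpha_A\rho_A+\sum_{i\vdash A}\rho_{Ai}\,\xi_i\Big)+\delta g_l.\tag{11}$$

The coefficients of this affine function of $(\rho_A,\rho_{Ai})$ stay fixed when only the oscillating rate laws vary within $\mathcal W$. Indeed, each species $i$ that occurs is steady or lies in $U$. If it is steady, then $\xi_i=\delta\bar x_i$. If it is oscillating and nonparallel to $m$, then $\xi_i=0$. If it is parallel to $m$, then $\xi_i=\xi_i-\nu\xi_m$ is determined by $\delta\bar x$ and $u$.

For $l=m$, the left side of Eq. (11) is zero. By Lemma 3, the right side vanishes on an open part of the hyperplane (8), so it equals $\kappa\Lambda_m$ for some $\kappa$. Comparing coefficients proves the following statement for $l=m$:

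> $(\ast_l)$ Every oscillating reaction $A$ that changes $l$ has $\alpha_A=\kappa$ and $\xi_i=0$ for all $i\vdash A$. Moreover, $\delta g_l=\kappa g_l$.

If $l$ is parallel to $m$, the same oscillating reactions change both species, and $g_l=\nu g_m$. So $(\ast_l)$ holds too. One of these reactions consumes $l$, which gives $\xi_l=0$. Hence $\xi_U=0$, and (C4) holds.

*Step 3: induction upstream.* For $l\in U$ nonparallel to $m$, choose $C\in E_U$ with $l\vdash C$ and $d=d(C)$ minimal. We prove $(\ast_l)$ by induction on $d$.

Every reaction in a shortest chain from $C$ changes a species that has already been treated. Its exponent is therefore $\kappa$, and its reactants at $t_0$ do not move. This gives $\alpha_C=\kappa$ and $\delta\ln|P_C|=d\kappa$. Equation (10) yields $\delta(\dot x_l(t_0))=\kappa\dot x_l(t_0)$, and Eq. (11) becomes

$$\sum_{A\in E_o}S_{lA}\Big((\alpha_A-\kappa)\rho_A+\sum_{i\vdash A}\rho_{Ai}\,\xi_i\Big)+\delta g_l-\kappa g_l=0 .$$

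As before, the left side equals $\kappa'\Lambda_m$ as an affine function. For an oscillating reaction $A$ that changes $m$, the coefficient of $\rho_A$ is zero, so $\kappa'=0$. All coefficients vanish, which is $(\ast_l)$.

The statements $(\ast_l)$ for $l\in U$ are (C1)–(C3). ∎

### C. Transitivity of influence

The response measures of $\mathbf F$ have no jumps, so we use their supports instead. A *polynomial path* is a smooth path of polynomial systems of bounded degree.

**Lemma 7.** Let $F$ be a linear combination of the components of $\mathbf F$, and let $m\vdash C$ be oscillating. Suppose that the support of $\mu_C^F$ is nonempty and constant along a polynomial path in $\Omega^*$. Then some turning value of $x_m$ has zero derivative at the initial point of the path.

*Proof.* Let $\varepsilon$ parametrize the path.

Suppose first that all oscillating reactants of $C$ are parallel to $m$. Then $\mu_C^F$ lives on a line with coordinate $x_m$, and its density is analytic away from the turning values. The largest point of its support must therefore be a turning value for every $\varepsilon$. There are finitely many turning values, so one of them equals this fixed number along a sequence $\varepsilon\to0$.

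Otherwise, let $l\vdash C$ be oscillating and nonparallel to $m$. The measure has no atoms, so its support is infinite. Each point of the support is visited by the perturbed orbit for every $\varepsilon$. Choose visiting times $t_n\to t_*$ along a sequence $\varepsilon_n\to0$. If $y$ is the variation of the orbit, then in the coordinates $l$ and $m$,

$$0=\varepsilon_ny(t_*)+(t_n-t_*)\dot x(t_*)+o(|\varepsilon_n|+|t_n-t_*|).$$

Thus $y_l\dot x_m-y_m\dot x_l$ vanishes at $t_*$. Distinct points of the support give distinct times $t_*\in[0,T]$, so this analytic function vanishes identically. At a critical time of $x_m$ we have $\dot x_l\ne0$, and hence $y_m=0$. ∎

**Corollary 8.** Let $F$ be a component of $\mathbf F$ with $\delta F=0$ on an open set $\mathcal W$. Let $m\vdash C$ be oscillating, and suppose that $\mu_C^F\ne0$ somewhere in $\mathcal W$. Then, on a nonempty open subset, the disturbance is a clock change on $U(m)$, and $\delta\bar x_j=0$ for every steady $j\vdash C$.

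*Proof.* Shrink $\mathcal W$ so that it lies in $\Omega^*$, the measure is nonzero on it, and the turning values $\chi_1,\dots,\chi_n$ of $x_m$ are labeled continuously. By Eq. (9), the support of $\mu_C^F$ does not move. It lies in $\{x_j=\bar x_j\}$, so $\delta\bar x_j=0$.

By Lemma 7, $\prod_k\delta\chi_k=0$ at every polynomial system in $\mathcal W$, and hence on all of $\mathcal W$. Finitely many closed sets cover $\mathcal W$, so one factor vanishes on a nonempty open subset. Apply Proposition 6. ∎

### D. Characterization for arbitrary disturbances

**Theorem 1 (Clock rigidity).** Consider any regime $\Omega$ and any disturbance of the form (2).

(i) For $m\in O$, the mean of $x_m$ exhibits RPA if and only if the disturbance is a clock change on $U(m)$ throughout a nonempty open subset of $\Omega$. The same holds for the peak and for the trough.

(ii) The period exhibits RPA if and only if the disturbance is a clock change of rate zero on $\Pi$ throughout a nonempty open subset of $\Omega$.

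In particular, if $\alpha_A\ne0$ for some $A\in E_\Pi$, then $\delta T\ne0$ on an open dense subset of $\Omega$.

*Proof.* Sufficiency is Lemma 4.

If the peak or the trough adapts on an open set, then at each of its points in $\Omega^*$ some turning value has $\delta\chi=0$. As in Corollary 8, one turning value does so on an open set, and Proposition 6 applies.

For the mean, apply (D1) with $\xi=\zeta_A$, where $A$ consumes $m$. This changes $\langle x_m\rangle$. Hence $\mu_C^{\langle x_m\rangle}\ne0$ for some $C$ with a reactant $l$ that $A$ changes. Since $m\to l$, we have $U(m)\subset U(l)$, and Corollary 8 gives the claim.

For the period, (D3) shows that $\mu_C^T\ne0$ for some oscillating $C$. Corollary 8 gives a clock change on some $U(l)\supset\Pi$. Its rate is zero because $\delta T=-\kappa T$. ∎

Consequently, if temperature rescales an oscillating reaction of the pacemaker, any mechanism that compensates the period must be approximate or must use special features of the rate laws.

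## V. Topological characterization of RPA on limit cycles

### A. Sealed buffering structures

A subnetwork $\gamma=(V_\gamma,E_\gamma)$ is *output-complete* if $\mathrm{Out}(V_\gamma)\subset E_\gamma$. Its influence index [1,3] is

$$\lambda(\gamma)=-|V_\gamma|+|E_\gamma|-\dim(\ker S)_{\operatorname{supp}\gamma}+\dim P_\gamma^0(\operatorname{coker}S).$$

The last two terms count the cycles supported in $\gamma$ and the projections of conservation laws to $\gamma$. By rank and nullity,

$$\lambda(\gamma)=\dim\mathcal Z_\gamma-\dim\mathcal X_\gamma,\qquad \mathcal Z_\gamma=\operatorname{span}\{\zeta_A:A\in E_\gamma\},\quad\mathcal X_\gamma=\mathcal S\cap\mathbb R^{V_\gamma}.$$

A *buffering structure* is an output-complete subnetwork with $\lambda(\gamma)=0$.

**Definition 4.** A subnetwork $\gamma$ is *sealed* if every oscillating reaction in $\gamma$ changes only species in $\gamma$.

Being a sealed buffering structure depends only on $\Gamma$ and $O$. If $\gamma$ is sealed and output-complete, then $V_\gamma\cap O$ is closed downstream. It therefore either equals $O$ or is disjoint from $\Pi$.

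Let $\mathcal Z_s$ and $\mathcal X_s$ be the analogues of $\mathcal Z_\gamma$ and $\mathcal X_\gamma$ for the steady part of $\gamma$, regarded as a subnetwork of $\Gamma_s$.

**Lemma 9.** A sealed output-complete subnetwork has $\lambda(\gamma)=0$ if and only if

- (B1) $\dim\mathcal Z_s=\dim\mathcal X_s$;
- (B2) $Sc\in\mathbb R^{V_\gamma}$ for every cycle $c$ of $\Gamma_s$ supported in $\gamma$;
- (B3) every vector of $\mathcal X_s$ is the steady part of a vector of $\mathcal X_\gamma$.

*Proof.* Put $\mathcal N=\mathcal S\cap\mathbb R^{V_\gamma\cap O}$. By Lemma 2(b), $\mathcal N\subset\mathcal Z_\gamma$. Let $\pi$ be the projection to the steady coordinates. It maps $\mathcal Z_\gamma$ onto $\mathcal Z_s$, and it maps $\mathcal X_\gamma$ into $\mathcal X_s$ with kernel $\mathcal N$. Hence

$$\lambda(\gamma)=\big[\dim\mathcal Z_s-\dim\mathcal X_s\big]+\big[\dim(\mathcal Z_\gamma\cap\mathbb R^O)-\dim\mathcal N\big]+\big[\dim\mathcal X_s-\dim\pi\mathcal X_\gamma\big].$$

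The first bracket is nonnegative because $S_sR$ maps $\mathcal X_s$ injectively into $\mathcal Z_s$. The other two are nonnegative by inclusion. The first and third vanish exactly under (B1) and (B3).

Since $\gamma$ is sealed, its oscillating reactions have $\zeta_A\in\mathcal N$. So $\mathcal Z_\gamma\cap\mathbb R^O$ is spanned by $\mathcal N$ and the vectors $Sc$ in (B2). The second bracket vanishes exactly under (B2). ∎

### B. Law of localization for limit cycles

**Theorem 2 (Localization).** Let $\gamma$ be a sealed buffering structure. Consider a smooth path in the regime $\Omega$ along which only the rate laws in $\gamma$ change, and $\ell$ moves only by vectors of $\mathbb R^{V_\gamma}$. The following are constant along the path:

(i) the waveforms of all species outside $\gamma$, up to a common time shift;

(ii) the period, if $\Pi\cap V_\gamma=\emptyset$;

(iii) the mean flux $J_A$, if no cycle supported in $\gamma$ passes through $A$.

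*Proof.* Let $\delta$ be the derivative along the path, let $u\in\mathbb R^{V_\gamma}$ represent $\delta\ell$, and let $b$ be the explicit variation of the steady rates. The response of $\Gamma_s$ is the unique solution of

$$\delta J^s=R\,\delta\bar x+b,\qquad S_s\,\delta J^s=0,\qquad\delta\bar x\in u_s+\operatorname{im}S_s,\tag{12}$$

where $J^s$ is the vector of steady fluxes. By (B1), $S_sR$ maps $\mathcal X_s$ onto $\mathcal Z_s$, which contains $S_s(Ru_s+b)$. Thus $\delta\bar x-u_s\in\mathcal X_s$, and both $\delta\bar x$ and $\delta J^s$ are supported in $\gamma$. This is the steady-state law of localization [2,3].

Put $U=O\setminus V_\gamma$, and suppose it is nonempty. Because $\gamma$ is sealed, the reactions in $E_U$ lie outside $\gamma$. Their rate laws are fixed and their reactants lie outside $\gamma$, which gives (C2). Condition (B2), applied to $\delta J^s$, gives $\delta g_U=0$. Condition (B3), applied to $\delta\bar x-u_s$, gives (C4). Lemma 4 and the remark after it now prove (i) and (ii).

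By (i), the mean fluxes outside $\gamma$ are constant. Hence $\delta J$ is a cycle supported in $\gamma$, which proves (iii). ∎

### C. The converse

We say that $\gamma$ *contains* an elementary disturbance if $B\in E_\gamma$ for a rescaling of $r_B$, or if $u\in\mathcal S+\mathbb R^{V_\gamma}$ for a shift of the conserved quantities.

**Theorem 3 (Characterization of RPA).** In any regime, every elementary disturbance $p$ is contained in a smallest sealed buffering structure $\gamma_p=(V_p,E_p)$. With respect to $p$:

(i) each of the waveform, mean, peak and trough of $x_i$ exhibits RPA if and only if $i\notin V_p$;

(ii) the period exhibits RPA if and only if $\Pi\cap V_p=\emptyset$;

(iii) the mean flux $J_A$ exhibits RPA if and only if no cycle supported in $\gamma_p$ passes through $A$.

By Theorem 2, adaptation to one rate constant on one small open set thus implies adaptation throughout the regime, and to all deformations of the rate laws in $\gamma_p$.

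*Proof.* *Step 1: construction.* By Eq. (12), the steady response $(\delta\bar x,\delta J^s)$ to $p$ is a rational function of $R$, up to a nonzero overall factor if $p$ rescales a steady rate. It is zero if $p$ rescales an oscillating rate.

The entries $R_{Aj}$ with $j\vdash A$ can be varied freely without moving the orbit, by adding to the steady rate laws affine functions that vanish at $\bar x$. Hence any of the conditions (C2)–(C4) with $\kappa=0$ that holds on a nonempty open set holds identically in $R$, and therefore on all of $\Omega$. The same is true for the vanishing of any linear form in the steady response.

An elementary clock change necessarily has $\kappa=0$. Indeed, $U(m)$ contains nonparallel species, so $E_{U(m)}$ has at least two reactions.

Let $U_p$ be the set of $m\in O$ such that $p$ is identically a clock change on $U(m)$. This set is closed upstream. Define

$$V_p=\{j\in V_s:\delta\bar x_j\not\equiv0\}\cup(O\setminus U_p).$$

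Let $E_p$ be $\mathrm{Out}(V_p)$, with $B$ added if $p$ rescales $r_B$. This subnetwork is output-complete. It is sealed by Lemma 2(a), (C1), (C2) and the closure of $U_p$.

Condition (C4) holds for the whole of $U_p$. To see this, note that Lemma 4 makes $\delta x$ a multiple of $\dot x$ on each $U(m)\subset U_p$. All these sets contain $\Pi$, so the multiples have a common value $a$. Take $\xi=\delta x(0)-a\dot x(0)$, with $a=0$ if $U_p$ is empty. This vector lies in $u+\mathcal S$ and is supported in $V_p$, which also shows that $\gamma_p$ contains $p$.

*Step 2: the index vanishes.* We use the differentiation argument of Brehm and Fiedler [4]. Let $\mathcal R_C$ be the solution of Eq. (12) with $u=0$ and $b$ the unit vector of $C$. Then

$$\frac{\partial}{\partial R_{Cj}}(\delta\bar x,\delta J^s)=\delta\bar x_j\,\mathcal R_C .$$

Let $\theta$ be a linear form whose value on the response to $p$ is independent of $R$, and is zero if $p$ rescales a rate. Since all the functions involved are rational, $\theta(\mathcal R_C)\equiv0$ for every steady $C\in E_p$. The response to a cycle $b=c$ of $\Gamma_s$ is $(0,c)$. The response to $b=-R\xi$, with $\xi\in\mathcal X_s$, is $(\xi,0)$. Consequently,

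$$\theta(0,c)=0\ \text{ for cycles $c$ of $\Gamma_s$ supported in $\gamma_p$},\qquad\theta(\xi,0)=0\ \text{ for }\xi\in\mathcal X_s.\tag{13}$$

We make three choices of $\theta$.

- Take the steady concentrations outside $V_p$. For each steady $C\in E_p$, the concentration part of $\mathcal R_C$ then lies in $\mathcal X_s$. Equation (12) gives $\mathcal Z_s\subset S_sR\,\mathcal X_s$, and (B1) follows.
- Take $\delta g_i=(S\,\delta J^s)_i$ for $i\in U_p$. Equation (13) gives (B2).
- By (C4), $\delta\bar x$ stays in a fixed translate of $L=\{\xi_s:\xi\in\mathcal S,\ \xi_{U_p}=0\}$, and in $L$ itself if $u=0$. Take the forms that annihilate $L$. Equation (13) gives $\mathcal X_s\subset L$, which is (B3).

By Lemma 9, $\gamma_p$ is a sealed buffering structure. If $\gamma$ is another one containing $p$, the proof of Theorem 2 shows that $V_p\subset V_\gamma$, and then $E_p\subset E_\gamma$. So $\gamma_p$ is the smallest.

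*Step 3: concentrations and period.* Sufficiency in (i)–(iii) is Theorem 2. For steady species, necessity in (i) follows from Step 1. For oscillating species and for the period, it follows from Theorem 1 and Step 1. Note that RPA of a waveform implies RPA of its mean.

*Step 4: fluxes.* Suppose that $\delta J_A=0$ on an open set. Let $D$ be the set of oscillating reactions with a reactant in $V_p$. By Corollary 8 and Step 1, $\mu_C^{J_A}=0$ on that set for all $C\in D$. By (D2), every cycle supported in $D$ has $c_A=0$. Hence there is a vector $q$ such that the numbers

$$\theta_C=1_{C=A}-q\cdot\zeta_C$$

vanish for $C\in D$. For every cycle $c$ we have $\theta\cdot c=c_A$. Since $\delta J$ is a cycle supported in $E_p$,

$$0=\delta J_A=\sum_{C\in E_p\setminus D}\theta_C\,\delta J_C .$$

If $p$ rescales an oscillating rate $r_B$, then $E_p\subset D\cup\{B\}$. When $B\notin D$, its reactants are unaffected, so $\delta J_B\ne0$ and $\theta_B=0$. Thus $\theta$ vanishes on $E_p$.

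In the remaining cases, $E_p\setminus D=E_p\cap E_s$, and the steady part of $\theta$ annihilates $\delta J^s$ identically. By Eq. (13), it annihilates all cycles of $\Gamma_s$ supported in $\gamma_p$. By Lemma 2(a), the steady part of a cycle of $\Gamma$ is a cycle of $\Gamma_s$.

In every case, $c_A=\theta\cdot c=0$ for all cycles $c$ supported in $\gamma_p$. ∎

The proof also shows how to find $\gamma_p$. Its steady part is the labeled buffering structure of $p$ in $\Gamma_s$, in the sense of Ref. [1], and the rest is determined by the linear conditions (C1)–(C4). For an oscillating reaction $B$, the species set $V_B$ of $\gamma_B$ consists of everything reachable from the species that $B$ changes.

### D. Integral feedback

Suppose that $A\in E_p$ and that $J_A$ nevertheless adapts. By Theorem 3(iii), there is a vector $q$ with $q\cdot\zeta_C=1_{C=A}$ for all $C\in E_p$. Then

$$\frac{d}{dt}(q\cdot x)=r_A-r_{\rm ref},\qquad r_{\rm ref}=-\sum_{C\notin E_p}(q\cdot\zeta_C)\,r_C .\tag{14}$$

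The reference signal is produced outside $\gamma_p$, and on the periodic orbit it is unaffected by $p$. Every such adaptation of a mean flux is therefore enforced by a linear integrator that does not depend on the kinetics.

## VI. Absence of further manifold RPA

A disturbance may change several outputs while preserving a relation among them. The next theorem shows that, for an oscillating reaction, there are no relations among the components of $\mathbf F$ beyond the linear ones already found.

**Theorem 4 (Control by one reaction).** Let $B$ be an oscillating reaction. On an open dense subset of the regime, the image of $\varphi\mapsto D_B\mathbf F[\varphi]$ is

$$\mathcal T\times(\mathcal S\cap\mathbb R^{V_B})\times(\ker S)_{\operatorname{supp}\gamma_B},\tag{15}$$

where $\mathcal T=\mathbb R$ if $\Pi\subset V_B$, and $\mathcal T=0$ otherwise. At such a system, small deformations of $r_B$ alone realize every sufficiently small change of $\mathbf F$ in this subspace.

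We first show that a robust relation would keep certain response measures fixed.

**Lemma 10.** Let $G$ be $\mathbf F$, or $\mathbf F$ together with one turning value. Suppose that $D_BG$ has constant rank near a polynomial system $\omega$. At $\omega$, let $a\cdot D_BG=0$, and let $\varphi$ be a polynomial with $D_BG[\varphi]=0$. Then there is a polynomial path that changes only $r_B$, with initial velocity $\varphi$, along which $G$ and all $\mu_C^{a\cdot G}$, $C\ne B$, are constant.

*Proof.* Let $n$ be the rank. Choose polynomials $\varphi_1,\dots,\varphi_n$ and $n$ components $G'$ of $G$ such that the matrix $(D_BG'[\varphi_k])$ is invertible. The implicit function theorem gives a path $r_B+\varepsilon\varphi+\sum_ks_k(\varepsilon)\varphi_k$, with $s(0)=s'(0)=0$, along which $G'$ is constant.

Now also deform $r_C$ by $\sigma\psi$, and regard $(\varepsilon,s,\sigma)$ as free parameters. Near the path, $(\varepsilon,G',\sigma)$ are coordinates. By constant rank, $D_BG$ and $D_BG'$ have the same kernel, so $G$ does not depend on $\varepsilon$ in these coordinates. Write $a\cdot G=\Psi(G',\sigma)$. The hypothesis on $a$ says that $\partial\Psi/\partial G'=0$ at $(G'(\omega),0)$. At every point of the path we therefore have $D_C(a\cdot G)[\psi]=\partial_\sigma\Psi(G'(\omega),0)$. ∎

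*Proof of Theorem 4.* Let $L_C$ be the image of $D_C\mathbf F$. By Theorem 2, $L_B$ lies in the space (15). By (D1)–(D3), that space lies in $\sum_{C\in E_B}L_C$. Every $C\in E_B$ is reached from $B$ by a chain of reactions, each changing a reactant of the next. It thus suffices to prove the following claim for every oscillating $B$: *if $B$ changes a reactant $m$ of $C\ne B$, then $L_C\subset L_B$ on an open dense set.*

The dimension $n$ of $L_B$ is locally constant on an open dense subset of $\Omega^*$. On this subset, the condition $L_C\not\subset L_B$ is open. Suppose that it holds on a small nonempty open set $\mathcal W$.

At a polynomial system in $\mathcal W$, choose $a$ that annihilates $L_B$ but not $L_C$, so that $\mu_C^{a\cdot\mathbf F}\ne0$. Let $\mathcal K$ be the space of polynomials in $\ker D_B\mathbf F$. By Lemmas 10 and 7, each $\varphi\in\mathcal K$ satisfies $D_B\chi[\varphi]=0$ for some turning value $\chi$ of $x_m$. A real vector space is not a finite union of proper subspaces, so one $\chi$ works for all of $\mathcal K$. For this $\chi$, the map $D_B(\mathbf F,\chi)$ has rank $n$.

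Having rank at most $n$ is a closed condition, and polynomial systems are dense. After shrinking $\mathcal W$, a single turning value $\chi=x_m(t_0)$ therefore gives rank $n$ throughout $\mathcal W$.

Fix a polynomial system in this smaller set, and choose a new vector $a$ with $\mu_B^{\chi-a\cdot\mathbf F}=0$. Let $A$ be any reaction that changes $m$ and has an oscillating reactant $l$ nonparallel to $m$. By Lemma 5 with $d=0$, the $x_l$-marginal of $\mu_A^{\chi-a\cdot\mathbf F}$ has a nonzero jump exactly at $x_l(t_0)$. In particular, $A\ne B$.

Given $\varphi\in\mathcal K$, follow the path of Lemma 10 for $G=(\mathbf F,\chi)$. The jumps do not move, so all these values $x_l(t_0)$ are constant. So are $\chi$, the steady concentrations, and hence the values at $t_0$ of the species parallel to $m$. Differentiating $\sum_AS_{mA}r_A(x(t_0))=0$ along the path leaves

$$S_{mB}\,\varphi(x(t_0))=0 .$$

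Evaluation at $x(t_0)$ thus vanishes on $\mathcal K$. By density of polynomials, it is a linear combination of the response measures of $\mathbf F$ for $B$. These measures have no atoms, which is a contradiction. This proves the claim.

The last assertion of the theorem follows from Theorem 2 and the submersion theorem. ∎

## VII. Examples

### A. The antithetic controller beyond its Hopf point

Consider the antithetic controller [18] in the form studied in Ref. [1]:

$$e_1:z_1\to z_1+x,\quad e_2:z_1+z_2\to\emptyset,\quad e_3:\emptyset\to z_1,\quad e_4:x\to x+z_2,\quad e_5:x\to\emptyset .$$

At a steady state, the characteristic polynomial is

$$s\,(s+r_5')\,(s+\partial_{z_1}r_2+\partial_{z_2}r_2)+r_1'\,r_4'\,\partial_{z_2}r_2 .$$

For increasing rate laws, raising the gain $r_1'r_4'$ produces a Hopf bifurcation. The species graph is strongly connected, so $O=\Pi=V$ in every regime.

At steady state, $x$ adapts to $e_1$, $e_2$ and $e_5$ because of the buffering structure $(\{z_1,z_2\},\{e_1,e_2,e_5\})$. This structure is not sealed, since $e_1$ changes $x$. For each of these three reactions,

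$$\gamma_B=(\{x,z_1,z_2\},\{e_1,e_2,e_4,e_5\}),$$

and its cycles are the multiples of $e_1+e_5$. By Theorem 3, the mean fluxes $J_2=J_3=J_4$ still adapt, whereas $T$, $\langle x\rangle$ and the peak of $x$ do not. The integrator (14) for $J_4$ is $z_2-z_1$. The familiar identity $\langle x\rangle=k_3/k_4$ thus depends on the linear sensor $r_4=k_4x$, although steady-state adaptation of $x$ does not.

At steady state, the rate law of $e_2$ affects only $z_2$. On a generic limit cycle, Theorem 4 shows that it tunes $T$, $\langle x\rangle$, $\langle z_1\rangle$, $\langle z_2\rangle$ and $J_1$ independently.

### B. A clock with a buffered input

Take two copies of the same network. Let the first rest at a stable steady state, let the second oscillate, and let the output $\tilde x$ of the first catalyze $e_1$ in the second. The buffering structure $(\{\tilde z_1,\tilde z_2\},\{\tilde e_1,\tilde e_2,\tilde e_5\})$ of the first copy contains no oscillating reaction, so it is sealed.

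The period and all waveforms of the clock therefore adapt to these three reactions, although each of them perturbs the clock transiently. By Theorem 3, buffering in the steady part is the only kinetics-independent way to protect a period from a reaction that acts on the pacemaker, directly or through other species.

## VIII. Conclusions

Near a nondegenerate periodic orbit with a fixed set of oscillating species, kinetics-independent adaptation is governed by the same index as at steady state, with one additional condition. A buffering structure localizes the response if no oscillating reaction leads out of it. For elementary disturbances, these sealed structures explain all adaptation of the period, waveforms, extreme values, mean concentrations and mean fluxes. Among these outputs, integral feedback inside an oscillating loop protects mean fluxes and nothing else.

The necessity results use the freedom to deform each rate law. A fixed family, such as mass action, may have further exact invariances, and approximate compensation is not excluded. It would be useful to know how closely a given network can approach a compensated period when its rate laws are uncertain. Quasiperiodic and chaotic attractors also remain open, since our proofs rely on the smooth dependence of an orbit and its turning points on the kinetics.
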